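# Lexicographically Optimal Intersection Protocols Without Synchrony or Awareness

Claude

*Autonomous unpublished manuscript*

## Abstract

Vehicles that negotiate right of way at an intersection should never collide (safety), should all eventually cross (liveness), and should not be held back without reason. Alpturer, Halpern, and van der Meyden showed how to turn an intersection policy into a lexicographically optimal protocol, provided that the vehicles know the time and are aware of what the policy permits. We remove these assumptions from the safety and optimality parts of their result: in every intersection context, every safe protocol is lexicographically dominated by a safe, lexicographically optimal one. Our construction specializes to theirs under their assumptions, although in general it is not an algorithm. We then show that liveness can also be preserved, with neither assumption, in two cases. The first is when there are finitely many vehicles. The second is in *beacon contexts*, where receivers may fail, vehicles do not relay what they hear, and a vehicle that hears nothing learns nothing about the traffic. In every context, a live protocol has a safe, lexicographically optimal improvement that is deadlock-free. Finally, with infinitely many vehicles, we show by two counterexamples that neither synchrony nor awareness can simply be deleted if liveness is required.

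## 1 Introduction

A traffic light keeps vehicles waiting even when nobody is in their way. If the vehicles can communicate, it is natural to start from a safe rule of this kind and let additional vehicles through until no further improvement is possible. This paper asks when that can be done.

Alpturer, Halpern, and van der Meyden [2] formalized the setting as the *intersection problem*. They say that one protocol *lexicographically dominates* another if, whenever the two first differ against the same adversary, the former lets a strict superset of vehicles through. Their main result [2, Proposition 8] starts from a conflict-free policy $\sigma$ and constructs a lexicographically optimal protocol that improves on following $\sigma$. This protocol is live if $\sigma$ is fair.

The result assumes that the context is synchronous, $\sigma$-aware, and $\mathit{next}$-aware, where $\mathit{next}$ is a function used to break ties. In a synchronous context, the last assumption can be met by letting $\mathit{next}$ depend only on the time. The other two are real restrictions. Synchrony requires vehicles to know the exact round number, so it fails if they merely see a cyclic light. Awareness requires them to know what $\sigma$ permits *under every protocol*. It can fail for policies that respond to traffic, because improving the protocol changes the traffic.

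We prove the following.

- **Optimality needs none of the three assumptions.** For every intersection context and every safe protocol $B$, we give a program that has a unique implementation $B^*$ once a tie-breaking rule is fixed. The protocol $B^*$ is safe, lexicographically optimal, and lexicographically dominates $B$ (Theorem 1). Under the assumptions of [2], suitable tie-breaking makes it the protocol constructed there (Proposition 2).
- **Liveness is preserved in beacon contexts.** In these contexts, $B^*$ is live whenever $B$ is, and its worst-case wait at the front of a queue is no longer (Theorem 3). They include both information exchanges implemented in [2] when the failures are general omissions, even if the clock is replaced by a cyclic light.
- **Deadlock-freedom can always be retained.** In every context, every safe and live protocol has a safe, deadlock-free, lexicographically optimal improvement. This improvement is live if there are finitely many vehicles (Theorem 4).
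- **Liveness cannot always be retained.** With infinitely many vehicles, the combination of liveness, domination, and lexicographic optimality in [2] can be unattainable if only $\sigma$-awareness is dropped (Theorem 6), or if only synchrony is dropped (Theorem 7).

Sections 2 and 3 recall the model and the result of [2]. Section 4 gives the construction, Section 5 treats liveness, and Section 6 presents the counterexamples. Related work is discussed in Section 7. The proofs are in the appendix.

## 2 Intersection contexts and knowledge

We use the model of [2]. There is a possibly infinite set $\mathit{Ag}\subseteq\mathbb N$ of agents, and there are finite sets $\mathcal L_{in}$ and $\mathcal L_{out}$ of incoming and outgoing lanes. A *move* is an element of $\mathcal L_{in}\times\mathcal L_{out}$. A symmetric relation specifies which moves are *compatible*; other pairs *conflict*. Each incoming lane has a first-in first-out queue, empty at time 0.

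An *adversary* is a tuple $(\tau,T,F_t,F_r)$.

- The schedule $\tau$ assigns each agent an arrival time and a move, with at most one arrival per lane at each time.
- The relation $T$ specifies which queue positions are in radio range of which. Every front position is in range of every front position, itself included.
- The functions $F_t$ and $F_r$ specify whose transmitters and receivers work in each round.

An *adversary model* $\mathcal F$ is a set of adversaries. In the models $\mathit{NF}$, $\mathit{CR}$, and $\mathit{SO}$, receivers always work. Transmitters never fail in $\mathit{NF}$, may fail permanently in $\mathit{CR}$, and may fail in arbitrary rounds in $\mathit{SO}$. Under *general omissions*, both transmitters and receivers may fail arbitrarily. All four models are *closed under rescheduling*: replacing $\tau$ by another schedule gives another adversary of the model.

The environment state records the adversary, the time, the queues, and the agents that have crossed. An agent's local state consists of a memory and a sensor reading. The reading is a function of the environment state. It includes the agent's lane, its intended exit, and whether it is at the front, and it may have further fields.

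In round $m+1$, which leads from time $m$ to time $m+1$, each agent first performs $\mathtt{go}$ or $\mathtt{noop}$. Only front agents can perform $\mathtt{go}$. Those that do so leave, and new arrivals join the queues. The agents then read their sensors, broadcast, and update their memories as prescribed by a deterministic *information exchange*. A message is delivered if the recipient is in range and the relevant transmitter and receiver work. An *intersection context* $\gamma$ fixes the sensors, the information exchange, and $\mathcal F$.

Two contexts from [2] will serve as examples. In both, the time is an additional sensor field. In $\gamma_\emptyset(\mathcal F)$ there are no messages and no memory. In $\gamma_{\mathit{intent}}(\mathcal F)$, each front agent broadcasts its move, and the memory holds just the set of moves received in the latest round.

Let $S$ be the set of *front states*, that is, local states in which an agent is at the front, tagged with the agent's identity. We identify a protocol $P$ with the subset of $S$ on which it performs $\mathtt{go}$. A protocol and an initial global state determine a run. Runs with the same initial state *correspond*. We write $GO(r,m)$ for the set of agents that perform $\mathtt{go}$ at time $m$ of run $r$. The following facts are immediate.

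- **(F1)** Only finitely many front states occur in a run of $P$ up to time $m$. Any protocol that agrees with $P$ on them has the same corresponding run, up to and including the actions at time $m$.
- **(F2)** Corresponding runs that have the same $GO$ sets before time $m$ have the same global state at time $m$.

A protocol is *safe* if agents that go together always have compatible moves. It is *live* if every front agent eventually goes. It is *deadlock-free* if, whenever there is a front agent, some agent goes then or later. An *intersection protocol* is one that is safe and live. The validity requirement of [2], that only front agents go, holds for all protocols as defined here.

Knowledge has its standard meaning [7]. A *point* of $P$ is a pair $(r,m)$, where $r$ is a run of $P$. The formula $K_i\varphi$ holds at a point if $\varphi$ holds at every point of $P$ at which $i$ has the same local state. The protocol $P$ *implements* "if $K_i\varphi$ then $\mathtt{go}$ else $\mathtt{noop}$" if $i$ goes at exactly those points of $P$ that satisfy $K_i\varphi$. A context is *synchronous* if local states encode the time.

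## 3 Optimality and intersection policies

**Definition 1 (domination [2]).** $P$ *dominates* $Q$ if, in all corresponding runs, each agent goes at least as early under $P$ as under $Q$. $P$ *lexicographically dominates* $Q$, written $P\succeq Q$, if whenever corresponding runs $r$ of $P$ and $r'$ of $Q$ first have different $GO$ sets at time $m$, we have $GO(r,m)\supsetneq GO(r',m)$.

Both relations are preorders, and two protocols are equivalent in either one exactly when they have the same runs. We write $\succ$ for the strict part of $\succeq$. By (F2), $P\supseteq Q$ implies $P\succeq Q$. A protocol that dominates a live protocol is live, since under a live protocol every agent that joins a queue eventually goes.

**Definition 2 (optimality).** A safe protocol $P$ is *optimal* if no intersection protocol strictly dominates it. It is *lexicographically optimal* if there is no intersection protocol $Q\succ P$. It is *maximal* if there is no safe protocol $Q\succ P$.

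The first two notions come from [2]. As in the main result there, we also apply them to protocols that need not be live. Maximality implies lexicographic optimality.

A *history* of length $m$ lists the adversary's choices in the first $m$ rounds. An *intersection policy* $\sigma$ maps each history to a set of permitted moves. It is *conflict-free* if moves permitted together are compatible. It is *fair* if, against every adversary, it permits every move infinitely often. The program $\mathbf P^\sigma$ tells an agent to go exactly when it knows that it is at the front and that $\sigma$ permits its move. If $\sigma$ is conflict-free, every implementation of $\mathbf P^\sigma$ is safe.

A context is *$\sigma$-aware* if, under every protocol, whenever $\sigma$ permits a move from an agent's lane, the agent knows this. Given a function $\mathit{next}$ from histories to incoming lanes, a context is *$\mathit{next}$-aware* if, under every protocol, the agents always know the value of $\mathit{next}$.

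The program $\mathbf P$ of [2] gives precedence to agents with permitted moves, and ranks the others cyclically by lane, starting from $\mathit{next}$. A front agent goes when it knows that its move is either permitted or compatible with the move of every going agent that has precedence over it.

> **Result of [2]** (Proposition 8). Let $\sigma$ be conflict-free, and let $\gamma$ be synchronous, $\sigma$-aware, and $\mathit{next}$-aware. Then $\mathbf P$ has a unique implementation. It is safe, valid, and lexicographically optimal, and it lexicographically dominates the implementation of $\mathbf P^\sigma$. It is live if $\sigma$ is fair.

Here and below, uniqueness is up to having the same runs.

## 4 A program with a lexicographically optimal implementation in every context

There are two obstacles to dropping the assumptions. Without synchrony, a state in which it is safe to go at one time may recur at a time when it is not. Without awareness, agents may fail to notice an early crossing and later act on expectations that no longer hold. We deal with both by letting an agent go only if doing so is consistent with some complete safe protocol that improves on the given one.

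Fix a safe protocol $B$, and let
$$\mathcal K_B=\{Q: Q\text{ is safe and }Q\succeq B\}.$$
For a protocol $P$, let $N_m(P)$ consist of the front states whose earliest occurrence, over all runs of $P$, is at time $m$. A *tie-breaking rule* well-orders $N_m(P)$ in a way that depends only on the global states of these runs through time $m$. For example, it may use one fixed well-order of $S$. We order the reachable front states first by $m$ and then by the tie-breaking rule.

A *witness* for a reachable state $s$ is a protocol in $\mathcal K_B$ that contains $s$ and agrees with $P$ on all states preceding $s$. Consider the following program.

> **Program $\mathbf R^B_i$**
>
> **if** $i$ is at the front and its state has a witness **then** $\mathtt{go}$ **else** $\mathtt{noop}$

We say that $P$ *implements* $\mathbf R^B$ if its reachable front states belong to $P$ exactly when they have a witness. As with a knowledge-based program, the test is interpreted relative to the protocol being run. Unlike an ordinary knowledge test, it also quantifies over other protocols.

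**Theorem 1.** *Let $\gamma$ be any intersection context and $B$ any safe protocol, such as an implementation of $\mathbf P^\sigma$ for a conflict-free $\sigma$. For each tie-breaking rule, $\mathbf R^B$ has a unique implementation $B^*$. It is safe and valid, and it lexicographically dominates $B$. It is maximal, and hence lexicographically optimal.*

To recover the result of [2], call $s\in N_m(P)$ *permitted* if $\sigma$ permits its move at every time-$m$ point at which $s$ occurs.

**Proposition 2.** *Let $\sigma$ be conflict-free, let $\gamma$ be synchronous and $\sigma$-aware, and let $B$ implement $\mathbf P^\sigma$. If the tie-breaking rule puts permitted states first, then $B^*$ dominates $B$. In particular, $B^*$ is live if $\sigma$ is fair. If $\gamma$ is also $\mathit{next}$-aware, then for one such rule $B^*$ implements $\mathbf P$.*

Thus, in the setting of [2], the improvement is more than lexicographic: no vehicle is ever delayed.

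## 5 Liveness without synchrony or awareness

### 5.1 Contexts with receiver failures

If receivers can fail, a live protocol must eventually let through an agent that hears nothing. Suppose that the other agents cannot tell whether its receiver works. Then the agent should be able to use the same opportunity when it does hear something. We now make this precise.

An *execution* is obtained from an initial global state by choosing, in each round, an arbitrary set of front agents to go. For $D\subseteq\mathit{Ag}$, *deafening* $D$ means changing the adversary so that the receivers of agents in $D$ fail in every round. Given an execution $e$, let $e^D$ be the execution with the same initial memories and the same choices, but with $D$ deafened. The queues evolve identically in $e$ and $e^D$.

**Definition 3 (beacon context).** A context is a *beacon context* if $\mathcal F$ is closed under rescheduling and deafening, and there is a map $s\mapsto s^\circ$ on each agent's front states with the following properties.

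- **(B1)** If a front agent has state $s$ at time $m$ of an execution $e$, then at time $m$ of $e^D$ it has state $s^\circ$ if it belongs to $D$, and state $s$ otherwise.
- **(B2)** If agent $i$ has move $x$, reached the front at time $f$, and is still there in state $s$ at time $m$, then $s^\circ$ depends only on $(i,x,f,m)$.

Intuitively, $s^\circ$ is the state that the agent would have had if it had heard nothing.

**Example.** Let the failures be general omissions, and let any additional sensor field depend only on the agent's lane and the time. Suppose that the memory has two parts. The *private part* has a fixed value until the agent reaches the front, and is then updated using only the agent's own readings. The *log* records any amount of information about received messages, and is empty as long as nothing has been received. If outgoing messages do not depend on the log, this is a beacon context, with $s^\circ$ obtained by emptying the log. Indeed, deafening changes no sensor reading, private part, or outgoing message.

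This covers $\gamma_\emptyset$ and $\gamma_{\mathit{intent}}$ under general omissions. It also covers variants in which agents see only a cyclic light, announce their identities and how long they have been at the front, or remember everything they hear.

**Theorem 3.** *Let $B$ be an intersection protocol in a beacon context. Every maximal safe protocol $Q\succeq B$ is live. In particular, $B^*$ is a lexicographically optimal intersection protocol that lexicographically dominates $B$. If no agent waits more than $w$ rounds at the front under $B$, the same is true under $B^*$.*

The construction therefore produces *every* lexicographically optimal intersection protocol $P$ in a beacon context. Since $P^*$ is an intersection protocol and $P^*\succeq P$, the two must have the same runs.

### 5.2 Arbitrary contexts

Outside the settings of Proposition 2 and Theorem 3, we make no progress claim for $B^*$. A different choice of improvement gives a guarantee in every context.

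**Theorem 4.** *Let $B$ be an intersection protocol in any intersection context.*

1. *There is a safe, deadlock-free, lexicographically optimal protocol $Q\succeq B$. If $\mathit{Ag}$ is finite, then $Q$ is live.*
2. *There is an optimal intersection protocol that dominates $B$.*

With finitely many agents, then, safety, liveness, lexicographic domination, and lexicographic optimality can always be achieved together. With infinitely many, it suffices to weaken liveness to deadlock-freedom, or lexicographic optimality to optimality. We next show that some weakening is necessary.

## 6 Contexts in which liveness cannot be preserved

### 6.1 Dropping awareness

We first characterize lexicographic optimality in a class of contexts that includes $\gamma_\emptyset$ and $\gamma_{\mathit{intent}}$ under all four adversary models.

**Definition 4 (memoryless context).** A context is *memoryless* if $\mathcal F$ is closed under rescheduling, and the states of the front agents at time $m$ are determined by their identities and moves, by $m$, and by $(T,F_t,F_r)$.

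As in [2], $\textit{safe-to-go}_i$ holds at $(r,m)$ if $i$ is at the front and the agents in $GO(r,m)\cup\{i\}$ have pairwise compatible moves.

**Proposition 5.** *In a memoryless context, an intersection protocol is lexicographically optimal if and only if it implements "if $K_i(\textit{safe-to-go}_i)$ then $\mathtt{go}$ else $\mathtt{noop}$".*

Now take infinitely many agents, incoming lanes $0,1,2$, and outgoing lanes $3,4$. Every move from lane 0 conflicts with every move from lane 1, and there are no other conflicts. In $\gamma_{\mathit{intent}}(\mathcal F)$ with $\mathcal F\in\{\mathit{NF},\mathit{CR},\mathit{SO}\}$, all front agents at time $t$ hold the same set of successfully broadcast moves. Call $t$ *special* if this set contains $(2,\,3+(t\bmod 2))$.

At a special time, only lane 1 is *open*. At any other time, lanes 2 and $\lfloor t/2\rfloor\bmod 2$ are open. Let $B$ be the protocol in which a front agent goes exactly when its lane is open.

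**Theorem 6.** *In each of these three synchronous contexts, $B$ is an intersection protocol and implements $\mathbf P^\sigma$ for a fair, conflict-free policy $\sigma$. No lexicographically optimal intersection protocol lexicographically dominates $B$.*

Intuitively, a wait in lane 2 is never needed for safety, but these waits are what guarantee lane 0 a turn. Any one of them can be removed, but not all of them.

These contexts are $\mathit{next}$-aware for $\mathit{next}(h)=|h|\bmod 3$, so only $\sigma$-awareness is missing. By Theorem 3, the same information exchange admits no such counterexample under general omissions.

### 6.2 Dropping synchrony

Let $\mathit{Ag}=\mathbb N$. There are incoming lanes 0 and 1 and a single outgoing lane, and the two moves conflict with each other. The adversary model is $\mathit{NF}$, and there are no messages and no memory.

The *phase* of time $t$ is $t\bmod 4$. A time $t$ of phase 2 is *marked by $j$* if agent $j$ arrived in lane 1 at time $t-1$, has already crossed, and the front agent of lane 1 is now some $j'<j$. At most one agent marks a given time, and the mark is a function of the environment state. Each agent in a queue senses the following signal.

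| | Phase 0 | Phase 1 | Phase 2, unmarked | Phase 2, marked by $j$ | Phase 3 |
|---|---|---|---|---|---|
| Lane 0 | red | red | green | $\text{green}_j$ | red |
| Lane 1 | green | amber | red | amber | red |

Let $\sigma$ permit lane 1's move in phase 0, lane 0's move in phase 2, and nothing otherwise.

**Theorem 7.** *The policy $\sigma$ is fair and conflict-free. This context is $\sigma$-aware, it is $\mathit{next}$-aware for constant $\mathit{next}$, and $\mathbf P^\sigma$ is implemented in it by an intersection protocol. Nevertheless, the context has no lexicographically optimal intersection protocol.*

## 7 Discussion

Synchrony and awareness are not needed for the existence of safe, lexicographically optimal improvements. They matter for liveness, and even there they can be replaced by finiteness of the agent set or by the beacon conditions.

The closest work is [2], from which we take the model, the optimality notions, and the idea of adding crossings in priority order. Its Proposition 5 relates lexicographic optimality to unnecessary waiting for certain failure-free protocols. The device of recreating a front configuration by fresh arrivals, which we use in Appendix C, comes from the proof of that proposition. Moses and Patkin [10] use knowledge to remove unnecessary waiting from a mutual-exclusion protocol.

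The question of optimizing an arbitrary given protocol was studied for eventual Byzantine agreement by Halpern, Moses, and Waarts [9]; see also [6]. Optimality relative to a fixed information exchange has been studied for agreement problems in [3, 4, 11]. Tests that refer to alternative behavior appear in the counterfactual programs of Halpern and Moses [8]. Our compactness arguments rest on the standard observation that safety properties are closed [1]. A related tension between liveness and permissiveness arises in parity games, where a most permissive winning strategy need not exist [5].

Two questions remain. We do not know whether Theorem 3 extends to full-information exchange, where agents relay what they hear. We have also not addressed the complexity of evaluating the test in $\mathbf R^B$ for finitely described contexts.

## A Proofs for Section 4

Give the set $\{0,1\}^S$ of protocols the product topology. It is compact by Tychonoff's theorem.

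**Lemma 8.** *For every safe $B$, the set $\mathcal K_B$ is nonempty and closed.*

*Proof.* It contains $B$. Suppose that $Q\notin\mathcal K_B$. Then some run of $Q$ either has a collision, or first differs from the corresponding run of $B$ at a time when some agent goes under $B$ but not under $Q$. By (F1), the same is true of every protocol that agrees with $Q$ on a certain finite set of states. Hence the complement of $\mathcal K_B$ is open. ∎

**Proof of Theorem 1.** We accept or reject front states in stages $m=0,1,\ldots$. The decisions before stage $m$ cover all front states occurring before time $m$. They therefore determine all global states through time $m$, and with them the set $N_m$ and its order. Process $N_m$ in this order, by transfinite recursion if necessary. Accept $s$ if some member of $\mathcal K_B$ contains $s$ and agrees with all previous decisions. Otherwise reject $s$.

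At each step, the members of $\mathcal K_B$ that agree with the decisions so far form a closed set. This set remains nonempty. An acceptance retains the witness, and a rejection removes no member. At a limit step, we intersect a chain of nonempty closed sets in a compact space. For the same reason, some $B^*\in\mathcal K_B$ agrees with the decisions of all stages.

The reachable front states of $B^*$ are exactly the decided states, so $B^*$ implements $\mathbf R^B$. By induction along the construction, every implementation makes the same decisions and thus has the same runs. Membership in $\mathcal K_B$ gives safety and $B^*\succeq B$.

For maximality, let $Q\succeq B^*$ be safe. By transitivity, $Q\in\mathcal K_B$. Suppose that $Q$ and $B^*$ have different runs. Then they disagree on a decided state. Let $s\in N_m$ be the first such state.

- If $s\in Q\setminus B^*$, then $Q$ is a witness for $s$, so $s$ would have been accepted.
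- If $s\in B^*\setminus Q$, take a run of $B^*$ in which $s$ occurs at time $m$. The protocols agree on all earlier stages, so the corresponding run of $Q$ has the same $GO$ sets before $m$. At time $m$, the agent in state $s$ goes under $B^*$ but not under $Q$. This contradicts $Q\succeq B^*$.

Hence no safe protocol strictly lexicographically dominates $B^*$. ∎

**Proof of Proposition 2.** By synchrony, $N_m$ consists of all front states that occur at time $m$. By $\sigma$-awareness, under any given protocol, the move of a front state is permitted either at all of its occurrences or at none. In particular, the agents that go under $B$ are exactly the front agents with permitted moves.

Say that two states in $N_m$ *clash* if they occur together at some point and have conflicting moves. We prove the following by induction on $m$.

> $(*)$ Stage $m$ accepts all permitted states. It accepts any other state exactly when that state clashes with no previously accepted state.

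Let $A\subseteq N_m$ contain all permitted states and no clashing pair. Define a protocol $Z_A$ that follows the earlier decisions before time $m$, goes exactly on $A$ at time $m$, and thereafter goes exactly on permitted states. Synchrony makes this a valid definition by induction on time.

The protocol $Z_A$ is safe before time $m$, where it agrees with $B^*$. It is safe at time $m$ by the choice of $A$, and afterwards because $\sigma$ is conflict-free. Using the induction hypothesis for times before $m$, it always lets every front agent with a permitted move go. By (F2), $Z_A\succeq B$. Thus $Z_A\in\mathcal K_B$.

Taking $A$ to be the set of permitted states gives a witness for each of them, since they are processed first. Now consider any other state $s$. If $s$ clashes with a previously accepted state, no safe protocol is a witness for it. Otherwise, let $A$ consist of $s$ and the previously accepted states of $N_m$. Then $Z_A$ is a witness for $s$. This proves $(*)$.

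For domination, fix corresponding runs and use induction on the order of arrival in each lane. Suppose that $i$ goes at time $t$ under $B$. Its predecessors go before $t$ under $B$, and hence under $B^*$. So under $B^*$, agent $i$ has either gone before $t$ or is at the front at $t$. In the latter case its move is permitted, since the two runs have the same history, and it goes by $(*)$. If $\sigma$ is fair, then $B$ is live, and so is $B^*$.

Finally, suppose that $\gamma$ is $\mathit{next}$-aware. Order the non-permitted states by the cyclic distance from $\mathit{next}$ to their lane, breaking remaining ties by a fixed well-order. At any occurrence of a non-permitted state $s$, the front agents whose states precede $s$ are exactly those that have precedence over it in $\mathbf P$. Thus $(*)$ says that $B^*$ implements $\mathbf P$. ∎

## B Proofs for Section 5

**Lemma 9.** *In a beacon context, if $Q$ is safe, then so is*
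$$Q^+=Q\cup\{s:s^\circ\in Q\}.$$

*Proof.* Let $r$ be a run of $Q^+$, and let $D$ be the set of agents that go in $r$ in a state outside $Q$. We claim that the execution $r^D$ is a run of $Q$. Consider a front agent $i$ that has state $s$ at some time in $r$.

- Suppose that $i$ waits at that time. Then neither $s$ nor $s^\circ$ is in $Q$. By (B1), its state in $r^D$ is one of these two, so $Q$ tells it to wait.
- Suppose that $i$ goes and $i\notin D$. Then $s\in Q$, and its state in $r^D$ is $s$.
- Suppose that $i$ goes and $i\in D$. An agent goes at most once, so $s\notin Q$, and hence $s^\circ\in Q$. Its state in $r^D$ is $s^\circ$.

In every case the action in $r^D$ is the one that $Q$ prescribes, which proves the claim. The same moves are made at the same times in $r$ and $r^D$. Since $Q$ is safe, $r$ has no collision. ∎

**Proof of Theorem 3.** Let $Q\succeq B$ be safe and maximal. The protocol $Q^+$ is safe by Lemma 9, and $Q^+\succeq Q$ because $Q^+\supseteq Q$. Hence $Q$ and $Q^+$ have the same runs. It follows that, in every run of $Q$,
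$$\text{a front agent in a state } s \text{ with } s^\circ\in Q \text{ goes.}\tag{1}$$

Suppose that agent $i$, with move $x$, reaches the front at time $f$ in a run $r$ of $Q$. Modify the adversary as follows. Deafen $i$, let it arrive at time $f$ with move $x$, and let all other agents arrive in the same lane at distinct later times. The closure assumptions ensure that this adversary is in $\mathcal F$.

Against it, $i$ is the only front agent until it goes. Since $B$ is live, $i$ goes under $B$ at some time $d\ge f$. In the corresponding run of $Q$, it goes at some time $m$ with $f\le m\le d$. Otherwise the two runs would first differ at time $d$, when $i$ goes under $B$ and nobody goes under $Q$, contradicting $Q\succeq B$.

Let $u\in Q$ be the state in which $i$ goes at time $m$ of this run. Deafening $i$ again does not change the run, so $u^\circ=u$ by (B1).

Now return to $r$. If $i$ is still at the front at time $m$, in state $s$, then (B2) gives $s^\circ=u^\circ=u\in Q$. By (1), it goes. Thus $i$ goes in $r$ by time $d$, and $Q$ is live. If waits at the front under $B$ are at most $w$, then $d-f\le w$, which gives the same bound for $Q$. By Theorem 1, all of this applies to $Q=B^*$. ∎

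**Proof of Theorem 4.** For part 1, we apply Zorn's lemma to the deadlock-free members of $\mathcal K_B$, preordered by $\succeq$. This set contains $B$. Let $\mathcal C$ be a nonempty chain in it. The tails
$$\mathcal C_P=\{P'\in\mathcal C:P'\succeq P\},\qquad P\in\mathcal C,$$
are nonempty and nested, so their closures have a common point $U$. Since $\mathcal C_P\subseteq\mathcal K_P$ and $\mathcal K_P$ is closed, $U$ is safe and $U\succeq P$ for all $P\in\mathcal C$.

Suppose that $U$ is not deadlock-free. Then in some run $r$ of $U$, there is a front agent at a time $m$ and nobody goes at any time from $m$ on. Since $U$ is in the closure of $\mathcal C$, (F1) gives a protocol $P\in\mathcal C$ whose corresponding run agrees with $r$ through time $m$. As $P$ is deadlock-free, there is a first time $n\ge m$ at which somebody goes in that run. The $GO$ sets of the two runs first differ at $n$, and $GO(r,n)=\emptyset$. This contradicts $U\succeq P$.

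Every chain therefore has an upper bound, so the set has a maximal element $Q$. Any intersection protocol $P\succ Q$ would be a deadlock-free member of $\mathcal K_B$, which is impossible. Hence $Q$ is lexicographically optimal.

If an agent stays at the front forever under $Q$, deadlock-freedom forces infinitely many crossings. Each agent crosses at most once, so this cannot happen when $\mathit{Ag}$ is finite.

For part 2, let $\mathcal D_P$ be the set of safe protocols that dominate a safe protocol $P$. It contains $P$. It is closed by (F1), since a protocol outside it has a run with a collision, or a run in which some agent has not gone by the finite time at which it goes under $P$. Along a chain for domination, the sets $\mathcal D_P$ are nested, so compactness gives an upper bound. By Zorn's lemma, $\mathcal D_B$ has an element that no safe protocol strictly dominates. It is live because it dominates $B$. ∎

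## C Proofs for Section 6

**Lemma 10.** *In a memoryless context, let $r$ be a run of any protocol, and let $v$ be a front agent at time $m$.*

1. *There is an initial state with no arrivals before time $m$ from which every protocol has, at time $m$, the same front agents in the same states as $r$.*
2. *If $v$ never goes in $r$, and all actions in $r$ from time $m$ on agree with a protocol $P$, then $P$ is not live.*

*Proof.* Keep $(T,F_t,F_r)$ and all agents' moves, except as stated. For part 1, let the front agents of $(r,m)$ arrive at time $m$. Let all other agents arrive in $v$'s lane at distinct later times. Memorylessness gives the claim.

For part 2, let each agent that is at the front at some time $n\ge m$ in $r$ arrive at the least such time. Let the remaining agents arrive in $v$'s lane at distinct times after $m$. This is a legal schedule, because no agent other than $v$ is at the front of that lane in $r$ from time $m$ on.

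We claim that the resulting run of $P$ has the same front agents as $r$ at every time $n\ge m$. This is true at time $m$. If it is true at time $n$, the front agents have the same states by memorylessness, so the same agents go. Agent $v$ stays. In every other lane, an agent arrives at time $n+1$ exactly when it takes over the front in $r$. This proves the claim, so $v$ never goes in this run of $P$. ∎

**Proof of Proposition 5.** Suppose that $P$ implements the program, and that $Q\succ P$ is safe. At a first difference between corresponding runs, some agent $i$ has a state $s\in Q\setminus P$ that is reachable under $P$. Since $K_i(\textit{safe-to-go}_i)$ fails in state $s$ and $P$ is safe, there is a point $(r,m)$ of $P$ at which $i$ has state $s$ and an agent $j$ with a conflicting move goes.

By Lemma 10(1), we may assume that nobody arrives before time $m$ in $r$. The corresponding run of $Q$ then first differs from $r$ in its $GO$ set at time $m$, when $i$ goes. Since $Q\succeq P$, agent $j$ also goes. This contradicts the safety of $Q$. Thus $P$ is lexicographically optimal.

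Conversely, suppose that an intersection protocol $P$ does not implement the program. By safety, an agent that goes always knows that it is safe to go. Hence some agent $i$ has a reachable front state $s\notin P$ in which $K_i(\textit{safe-to-go}_i)$ holds. Let $Q=P\cup\{s\}$. Then $Q\succ P$.

By Lemma 10(1), the front states at any point of $Q$ also occur together at a point of $P$. At that point, the agents that go under $P$ have compatible moves. If $s$ is present, $\textit{safe-to-go}_i$ holds as well. So $Q$ is safe.

Suppose that an agent $v$ stays at the front forever in a run of $Q$. Agent $i$ goes at most once, so from some time on all actions in this run agree with $P$. Lemma 10(2) then contradicts the liveness of $P$. Thus $Q$ is an intersection protocol, and $P$ is not lexicographically optimal. ∎

**Proof of Theorem 6.** Lanes 0 and 1 are never open together, so $B$ is safe. If time $t$ is special in a run of $B$, the front agent of lane 2 waits. Its exit has the wrong parity at time $t+1$, so that time is not special. Hence each pair $\{2a,2a+1\}$ contains a non-special time, at which lanes 2 and $a\bmod 2$ are open. Every lane is therefore open infinitely often, and $B$ is live.

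Under $B$, a history $h$ determines the queues and the successful broadcasts through time $|h|$. Let $\sigma(h)$ consist of all moves from the lanes that are open at that time. By the preceding paragraph, $\sigma$ is conflict-free and fair. In runs of $B$, front agents know which lanes are open, so $B$ implements $\mathbf P^\sigma$.

Suppose that $Q\succeq B$ is a lexicographically optimal intersection protocol. We make two observations.

- A front agent in lane 2 always goes under $Q$. Its move conflicts with nothing, so it knows that it is safe to go, and Proposition 5 applies.
- At a special time, a front agent in lane 1 goes under $Q$. By Lemma 10(1), its state also occurs at a point with no earlier arrivals. It goes there under $B$, and the corresponding runs cannot have differed earlier. Since $Q\succeq B$, its state belongs to $Q$.

Now consider a failure-free run of $Q$ with the following arrivals. Agent $v$ arrives in lane 0 at time 1. At every time $t\ge1$, one new agent arrives in lane 1, and another arrives in lane 2 with exit $3+(t\bmod2)$. As $\mathit{Ag}$ is countably infinite, these arrivals can be chosen to use every agent exactly once.

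By induction, every time $t\ge 1$ is special, and the new agents in lanes 1 and 2 go immediately. Safety then prevents $v$ from ever going. This contradicts the liveness of $Q$. ∎

**Proof of Theorem 7.** The policy $\sigma$ is fair and conflict-free by definition. An agent in a queue sees green or some $\text{green}_j$ exactly when $\sigma$ permits its move. Hence the context is $\sigma$-aware, and going on exactly these signals is a safe and live implementation of $\mathbf P^\sigma$. A constant function $\mathit{next}$ is always known.

Let $Q$ be any intersection protocol. A front agent's action depends only on its identity, lane, and signal. We construct an intersection protocol $Q'\succ Q$. When we specify only finitely many arrivals, the remaining agents arrive later.

*Step 1: nobody goes on red, and everybody goes on green in lane 0.* Suppose that $v$ goes on red in lane 0, and let $j\ne v$. Let $v$ and $j$ arrive together at an empty intersection, in lanes 0 and 1 respectively, at time 4, 1, or 3. Safety shows that $j$ does not go in lane 1 on green, amber, or red. These are all the signals of lane 1, which contradicts liveness.

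So nobody goes on red in lane 0. If all agents arrive in lane 0, they see only red and green, so liveness forces each of them to go on green there. Simultaneous arrivals at time 2 now show that nobody goes on red in lane 1. By liveness, each agent goes in lane 1 on at least one of green and amber.

*Step 2: the set $A$ of agents that go on amber is finite.* Suppose otherwise. Fix an agent $v$, and choose disjoint pairs $j'_n<j_n$ from $A\setminus\{v\}$, for $n\ge0$. Let $v$ arrive in lane 0 at time 1. Let $j_n$ and $j'_n$ arrive in lane 1 at times $4n+1$ and $4n+2$. All remaining agents arrive behind $v$.

Agent $j_n$ goes immediately, so time $4n+2$ is marked. Agent $j'_n$ therefore sees amber and also goes immediately. By safety, $v$ waits at every time of phase 2. At all other times it sees red. This contradicts liveness.

*Step 3: the improvement.* Choose an agent $a$ larger than every member of $A$. Obtain $Q'$ from $Q$ by making $a$ go on amber and making every agent wait on $\text{green}_a$.

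An agent can mark a time only by going on amber in the preceding round. Hence $\text{green}_a$ never occurs in a run of $Q$. By (F2), the first difference between corresponding runs can only be that $a$ goes under $Q'$ and waits under $Q$. This does happen when $a$ arrives in lane 1 at time 1. Thus $Q'\succ Q$.

*Step 4: $Q'$ is safe.* By Step 1, a collision could occur only at a time marked by some $j$. It would involve an agent $v$ going on $\text{green}_j$ and an agent $j'<j$ going on amber. Both $j$ and $j'$ belong to $A\cup\{a\}$. Since $v$ goes, $j\ne a$. Hence $j\in A$, and $j'<j<a$ gives $j'\in A$.

All three agents would therefore take the same actions under $Q$. Let $j$ arrive in lane 1 at time 1, and let $j'$ and $v$ arrive in lanes 1 and 0 at time 2. This produces a collision under $Q$, a contradiction.

*Step 5: $Q'$ is live.* A front agent in lane 1 still goes on green or on amber, and both signals occur in every cycle. Only members of the finite set $A\cup\{a\}$ can mark a time, and each does so at most once in a run. A front agent that keeps waiting in lane 0 therefore eventually sees green, and it then goes by Step 1.

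Thus every intersection protocol in this context is strictly lexicographically dominated by another intersection protocol. ∎
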